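# Aggregating Partial Orders within a Factor of 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given several relations of one type on a common ground set, the aggregation (or median) problem asks for a relation of that type with the least total symmetric difference from them. Ailon, Charikar and Newman obtained the approximation factor $4/3$ for linear orders and for partitions. For the other three classical types of transitive relation, we know of no published factor below the trivial $2$. We give deterministic polynomial time algorithms with factor $4/3$ for partial orders, and with factor $24/17<1.412$ for preorders and for weak orders. All three follow from one rounding lemma, which also replaces the long case analyses behind the two earlier $4/3$ bounds. We further show that, unless $\mathrm{P}=\mathrm{NP}$, aggregating partial orders or preorders has no polynomial time approximation scheme, even for three inputs.

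## 0 Introduction

A *relation* on a finite vertex set $V$ is a set $R$ of ordered pairs $uv$ of distinct vertices. We ignore loops and identify $R$ with its $0/1$ vector. It is a *preorder* if $uv,vt\in R$ implies $ut\in R$ for all distinct $u,v,t$. The five classical types of transitive relation are obtained by adding the following conditions on $\mathbf x=R$, for all $u\ne v$.

| type | condition |
|---|---|
| preorder | none |
| partial order | $x_{uv}+x_{vu}\le 1$ (antisymmetry) |
| weak order | $x_{uv}+x_{vu}\ge 1$ (completeness) |
| linear order | $x_{uv}+x_{vu}=1$ |
| partition | $x_{uv}=x_{vu}$ (symmetry) |

In the *aggregation problem* for a type $K$, we are given relations $R_1,\dots,R_m$ of type $K$. We seek a relation $R$ of type $K$ that minimizes $\frac1m\sum_i|R\,\triangle\,R_i|$. Put $\mathbf w=\frac1m\sum_iR_i$. The objective is then $cost(R)$, where

$$cost(\mathbf x)=\sum_e\big(x_e(1-w_e)+(1-x_e)w_e\big)$$

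and $e$ ranges over ordered pairs.

Let $P$ be the polytope given by $0\le x_e\le1$ and, for distinct $u,v,t$,

$$x_{uv}+x_{vt}-x_{ut}\le1, \tag{1}$$

$$x_{uv}+x_{vt}+x_{tu}-x_{vu}-x_{tv}-x_{ut}\le1. \tag{2}$$

Inequality (2) is the shortest odd closed walk inequality of Müller [Mu]. It holds for every preorder, since two arcs of a directed triangle force the reverse of the third, and three force all the reverses. Let $P_K$ be $P$ together with the condition for $K$ in the table. For linear orders and partitions (2) is redundant, and $P_K$ is the relaxation used in [ACN]. Write $LP=\min_{\mathbf x\in P_K}cost(\mathbf x)$. This is a lower bound on the optimum.

We use two algorithms. PICK-AN-INPUT returns the cheapest $R_i$. TRANSLP-PIVOT solves the linear program, draws a random relation from the solution, and repairs it by the procedure TRANS-PIVOT of Section 1. Our main result is the first theorem below.

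**Theorem 1** *For the aggregation of partial orders, the cheaper of the outputs of* TRANSLP-PIVOT *and* PICK-AN-INPUT *has expected cost at most* $\frac43LP$.

**Theorem 2** *For the aggregation of preorders, the cheaper of the two outputs has expected cost at most* $\frac{24}{17}LP$.

**Theorem 3** *For the aggregation of weak orders, the cheaper of the two outputs has expected cost at most* $\frac{24}{17}LP$.

**Theorem 4** *Suppose that only a weight vector $\mathbf w\in P_K$ is given, which need not be an average of relations. In polynomial time one can find a relation of type $K$ with expected cost at most $\frac32LP$ for partial orders, and at most $\frac{17}{10}LP$ for preorders and weak orders.*

**Theorem 5** *The aggregation of partial orders has a randomized algorithm with expected factor $3/2$ that solves no linear program. It uses $O(m|V|^2+|V|^3)$ arithmetic and sampling operations.*

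**Theorem 6** *For some $\varepsilon>0$, the aggregation of partial orders and the aggregation of preorders are NP-hard to approximate within $1+\varepsilon$, even when $m=3$.*

The algorithms of Theorems 1–4 can be made deterministic, in polynomial time and with the same bounds.

The symmetric difference metric on partial orders goes back to Bogart [Bo]. See [BM] for the median procedure and [Wa, Hu] for its complexity. PICK-AN-INPUT is a $2$-approximation for every type, by the triangle inequality. The factor $4$ in [IMA] concerns a maximization problem and gives no ratio for our objective.

For linear orders and partitions, the factor $4/3$ is due to Ailon, Charikar and Newman [ACN, ACN2]. The idea of balancing LP rounding against an input is theirs. Those two problems now have better algorithms: an approximation scheme [KS] and a factor of $1.21$ [N+], respectively. Their weighted versions have factor $3/2$ [Ai, CMSY]. Our proofs recover the bounds $4/3$ and $3/2$ for these two types, and we claim no new ratio for them. We do not know whether $4/3$ is attainable for preorders, and we do not determine the optimal factor for partial orders.

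The algorithms of [ACN] split the instance into independent parts at a pivot. A partial order does not split in this way, because vertices incomparable to the pivot still interact with those above and below it. We therefore repair all triangles through the pivot and continue with all remaining vertices. This is the directed $0/1$ form of a step used for ultrametrics in [AC] and for metrics in [CFLM], and our Lemma 1 parallels Lemma 2.2 of [CFLM]. Nonlinear rounding probabilities appear in [Ai, CMSY], and our derandomization follows [ZW].

The main new ingredient is Lemma 3. For partial orders it says that rounding $\mathbf x$ adds at most $\sum_ex_e(1-x_e)$ to the expected cost. Sections 1–6 prove the theorems in order.

## 1 Proof of Theorem 1

The procedure TRANS-PIVOT takes an arbitrary relation $X$. It starts with $R=X$ and with all vertices *active*. While an active vertex remains, it chooses one uniformly at random, calls it the pivot $p$, and makes it inactive. It then applies two rules to every ordered pair $uv$ of active vertices.

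- **(A)** If $up\in R$ and $pv\in R$, set $R_{uv}=1$.
- **(B)** If $pu\in R$ and $pv\notin R$, or if $vp\in R$ and $up\notin R$, set $R_{uv}=0$.

The two conditions exclude each other. They depend only on pairs at $p$, which the step does not alter. An ordered pair becomes *decided* when one of its ends is the pivot, or when a rule applies to it, whether or not its value changes. Every undecided pair $e$ has $R_e=X_e$.

A *literal* is a symbol $(e,c)$ with $c\in\{0,1\}$. It *holds* if $R_e=c$ and *fails* otherwise. A *pattern* is a set

$$\{(uv,1),\ (vt,1),\ (ut,0)\}$$

with $u,v,t$ distinct. It holds if all three of its literals hold. Thus $R$ is transitive exactly when no pattern holds. The rules can now be restated: if the two literals at $p$ of a pattern through $p$ hold, then the third is made to fail.

**Lemma 1** *The following are true after every step of* TRANS-PIVOT.

1. *No pair has changed its value since it was decided.*
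2. *If a pattern on active vertices involves a decided pair, then it has a failing literal on a decided pair.*
3. *If $u,v$ are active and $uv$ is decided with value $1$, then $vu$ is decided.*
4. *If $X$ is antisymmetric, complete or symmetric, then so is $R$.*

*Moreover, the output is transitive.*

*Proof.* We use induction on the steps. Let $p$ be the pivot.

(1) Suppose that a rule applies to an already decided pair $e$, through some pattern. The two literals at $p$ hold. By part 2 before the step, the literal on $e$ already fails. So the rule leaves $R_e$ unchanged.

(2) A pattern that had a decided failing literal keeps it, by part 1. Otherwise, suppose that the step decides a pair of the pattern $\{(uv,1),(vt,1),(ut,0)\}$. We may assume that it makes the corresponding literal hold. There are four ways for this to happen.

- The pair $uv$ is set to $1$, so $up,pv\in R$. If $pt\in R$, then $ut$ is set to $1$. If not, $vt$ is set to $0$.
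- The pair $vt$ is set to $1$, so $vp,pt\in R$. If $up\in R$, then $ut$ is set to $1$. If not, $uv$ is set to $0$.
- The pair $ut$ is set to $0$ because $pu\in R$ and $pt\notin R$. If $pv\in R$, then $vt$ is set to $0$. If not, $uv$ is set to $0$.
- The pair $ut$ is set to $0$ because $tp\in R$ and $up\notin R$. If $vp\in R$, then $uv$ is set to $0$. If not, $vt$ is set to $0$.

Each case gives a decided failing literal.

(3) Suppose that (A) applies to $uv$. If $vp,pu\in R$, then (A) applies to $vu$. Otherwise (B) does.

(4) Suppose that $R$ is antisymmetric and (A) applies to $uv$. Then $pv\in R$ and $pu\notin R$, so $vu$ is set to $0$. Suppose that $R$ is complete and (B) applies to $uv$. Then $vp,pu\in R$, so $vu$ is set to $1$. If $R$ is symmetric, the rules treat $uv$ and $vu$ alike.

Finally, consider any pattern, and let $p$ be the first of its vertices to be a pivot. After that step, either one of its literals at $p$ fails, or the third has been decided and fails. By part 1 the pattern does not hold in the output. $\square$

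Fix $\mathbf x,\mathbf w\in P$ and numbers $s_e\ge0$. Define

$$\theta_e=2-2w_e-x_e,\qquad \varphi(e,1)=\theta_e+s_e,\qquad \varphi(e,0)=1-\theta_e. \tag{3}$$

For a relation $R$ and a set $T$ of three vertices, let $L(R,T)$ be the union of the patterns on $T$ that hold in $R$. Let $\varphi(R,T)$ be the sum of $\varphi$ over this set of literals.

**Lemma 2** *We have $\varphi(R,T)\ge0$, except possibly when $T=\{a,b,c\}$ and the restriction of $R$ to $T$ is $\{ab,bc,ca,ac\}$. In that case $(ca,1)\in L(R,T)$ and $\varphi(R,T)\ge s_{ca}-\theta_{ca}$.*

*Proof.* Put $\mathbf z=(2\mathbf w+\mathbf x)/3\in P$. Write $z(e,1)=z_e$ and $z(e,0)=1-z_e$, and let $\varphi_0(\ell)=2-3z(\ell)$ for a literal $\ell$. Then

$$\varphi(e,1)=\varphi_0(e,1)+s_e,\qquad \varphi(e,0)=\varphi_0(e,0).$$

By (1), the values $z(\ell)$ on a pattern add up to at most $2$. Hence $\varphi_0$ has a nonnegative sum on every pattern. This proves the claim if the patterns that hold on $T$ are pairwise disjoint.

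Suppose that two of them share a literal. A pattern on $T$ is determined by its literal of the form $(e,0)$. So we may name the vertices so that the shared literal is $(ca,1)$. The only patterns on $T$ containing it are

$$\{(ca,1),(ab,1),(cb,0)\}\quad\text{and}\quad\{(bc,1),(ca,1),(ba,0)\}.$$

They determine $R$ on $T$ except for the pair $ac$.

1. Case $ac\notin R$. Then $R$ is a directed triangle on $T$, and $L(R,T)$ consists of all six literals that hold. By (2), their $z$-values add up to at most $4$. Hence $\varphi(R,T)\ge12-3\cdot4=0$.

2. Case $ac\in R$. The two displayed patterns are the only ones that hold. Adding their $\varphi_0$-sums counts $\varphi_0(ca,1)=\theta_{ca}$ twice and the other four literals once. Hence $\varphi(R,T)\ge s_{ca}-\theta_{ca}$. $\square$

**Lemma 3 (Rounding)** *Let $\mathbf x,\mathbf w\in P$ and $s_e\ge 0$, and let $\theta_e$ be as in* (3). *Let $X$ be a random relation whose restrictions to distinct unordered pairs are independent, and put $q_e=\Pr[X_e=1]$. Assume one of the following.*

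- *$X$ is always symmetric.*
- *$s_{uv}\ge\theta_{uv}$ whenever $\Pr[X_{uv}=X_{vu}=1]>0$.*

*Then the output $R$ of* TRANS-PIVOT *on $X$ satisfies*

$$\mathbf E[cost(R)]\le\sum_eB_e,\qquad\text{where}\quad B_e=w_e+q_e\theta_e+\max\{q_es_e,\ x_e-q_e\}. \tag{4}$$

*Proof.* We have $1-w_e+(1-q_e)(1-\theta_e)=w_e+q_e\theta_e+x_e-q_e$ and $\theta_e\ge1-2w_e$. Therefore

$$w_e-B_e\le-q_e\,\varphi(e,1),\qquad (1-w_e)-B_e\le-(1-q_e)\,\varphi(e,0), \tag{5}$$

$$w_e+q_e(1-2w_e)\le B_e. \tag{6}$$

Let $\Phi$ be the actual cost of the decided pairs plus the sum of $B_e$ over the undecided pairs. Initially $\Phi=\sum_eB_e$, and at the end $\Phi=cost(R)$. We show that no step increases $\Phi$ in expectation.

Condition on the *history* before a step, that is, on the earlier pivots and on the values of $X$ on all pairs that meet them. The history determines the active set $U$, the decided pairs and their values. It reveals nothing about $X$ inside $U$, which keeps its original product distribution. All probabilities below are conditional on the history, and $R$ denotes the relation just before the step.

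Let $\Delta_p$ be the change in $\Phi$ if $p\in U$ is the pivot. Pairs that are already decided contribute nothing, by Lemma 1(1). An undecided pair $e$ at $p$ is decided with value $X_e$. By (6), its expected contribution is at most $0$.

Now let $e=uv$ be an undecided pair inside $U\setminus\{p\}$. Let $F(p,e,c)$ be the event that the pivot $p$ sets $R_e=1-c$ by one of the rules. On this event, (5) shows that $e$ contributes at most $-\Pr[X_e=c]\,\varphi(e,c)$. The event depends only on the restrictions of $X$ to $\{p,u\}$ and $\{p,v\}$, so it is independent of $X_e$. Consequently,

$$\mathbf E[\Delta_p]\le-\sum_{e}\sum_{c\in\{0,1\}}\varphi(e,c)\,\Pr[F(p,e,c)\text{ and }X_e=c], \tag{7}$$

where $e$ ranges over the undecided pairs inside $U\setminus\{p\}$.

For undecided $e=uv$, the event in (7) says exactly that $(e,c)\in L(R,\{p,u,v\})$. By Lemma 1(2), a pattern on active vertices that holds involves no decided pair. So the restriction to undecided pairs omits no member of this set. Each literal on a triple $T\subseteq U$ occurs in (7) for exactly one pivot of $T$, namely the vertex outside its pair. Summing over $p$ gives

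$$\sum_{p\in U}\mathbf E[\Delta_p]\le-\sum_{T\subseteq U,\ |T|=3}\mathbf E[\varphi(R,T)]. \tag{8}$$

It remains to check that $\varphi(R,T)\ge0$ with probability one. Only the exceptional case of Lemma 2 needs attention. It cannot occur when $X$ is symmetric, by Lemma 1(4). If it does occur, then $ca$ is undecided, because $(ca,1)\in L(R,T)$. Since $ac\in R$, Lemma 1(3) shows that $ac$ is undecided too. Hence $X_{ca}=X_{ac}=1$, and the assumption gives $s_{ca}\ge\theta_{ca}$.

Thus the right side of (8) is at most $0$. The pivot is uniform in $U$, so the lemma follows. $\square$

We can now prove the theorem. Define

$$var(\mathbf x)=\sum_ex_e(1-x_e).$$

Expanding each coordinate gives

$$cost(\mathbf x)=var(\mathbf x)+var(\mathbf w)+\sum_e(x_e-w_e)^2. \tag{9}$$

Since $cost$ is affine, the average cost of the inputs is $cost(\mathbf w)=2\,var(\mathbf w)$. PICK-AN-INPUT costs at most this much.

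Let $K$ be the type of partial orders, and let $\mathbf x\in P_K$. For each unordered pair independently, TRANSLP-PIVOT puts $uv$ alone into $X$ with probability $x_{uv}$, puts $vu$ alone with probability $x_{vu}$, and otherwise puts neither. Then $X$ is antisymmetric, so the output $R$ of TRANS-PIVOT is a partial order by Lemma 1.

Lemma 3 applies with $q_e=x_e$ and $s_e=0$, and it gives $B_e=w_e+x_e\theta_e$. Together with (9), this yields

$$\mathbf E[cost(R)]\le cost(\mathbf x)+var(\mathbf x)\le2\,cost(\mathbf x)-var(\mathbf w). \tag{10}$$

Take $\mathbf x$ optimal. The cheaper of the two outputs has expected cost at most

$$\frac23\big(2\,LP-var(\mathbf w)\big)+\frac13\cdot2\,var(\mathbf w)=\frac43LP.$$

This proves Theorem 1. $\square$

**Derandomization.** Suppose that the numbers $B_e$ are known to the algorithm, as they are in Theorems 1–4. By (8), after every history of positive probability some active $p$ has $\mathbf E[\Delta_p]\le0$. The variable $\Delta_p$ is a sum of $O(|V|^2)$ terms, each depending on $X$ on at most two unordered pairs at $p$. Its conditional expectations can therefore be computed in polynomial time.

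Choose such a $p$. Fix $X$ on the pairs $\{p,u\}$ one at a time, always choosing an outcome of positive probability that does not increase the conditional expectation. Then $\Phi$ never increases, and the output costs at most $\sum_eB_e$.

**The inequalities of [ACN2].** The proof of (10) applies unchanged to linear orders. It also applies to partitions, if we put both $uv$ and $vu$ into $X$ with probability $x_{uv}$ and otherwise neither.

One can also read the argument directly in the multinomials of [ACN2]. For $\mathbf x,\mathbf w\in[0,1]^3$, with $\{i,j,k\}=\{1,2,3\}$, let

$$G(\mathbf x,\mathbf w)=x_1x_2x_3\Big(6-2\sum_iw_i-\sum_ix_i\Big)+\sum_ix_jx_k(x_i-w_i)^2 .$$

Clearly $G\ge0$ when $\sum_ix_i\le2$ and $\sum_iw_i\le2$. The function $f$ in Section 1 of [ACN2] equals

$$-\tfrac23\big(G(\mathbf x,\mathbf w)+G(\mathbf 1-\mathbf x,\mathbf 1-\mathbf w)\big).$$

The function $f$ in Section 4 of [ACN2] equals $-\frac23\sum_iG(\mathbf x^i,\mathbf w^i)$, where the superscript $i$ replaces each coordinate other than the $i$th by one minus itself. In both cases, the constraints of [ACN2] make every copy of $G$ nonnegative.

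## 2 Proof of Theorem 2

For preorders the exceptional triangle of Lemma 2 can occur. We compensate by lowering the sampling probabilities. Let $\mathbf x,\mathbf w\in P$, let $\theta_e$ be as in (3), and put

$$\sigma_e=\max\{\theta_e,0\},\qquad \bar q_e=\frac{x_e}{1+\sigma_e}.$$

For this type, TRANSLP-PIVOT puts each ordered pair $e$ into $X$ independently with probability $\bar q_e$. The output is a preorder by Lemma 1.

Lemma 3 applies with $s_e=\sigma_e$. Since $x_e-\bar q_e=\bar q_e\sigma_e$, the number $B_e$ in (4) equals

$$\bar B_e=w_e+\bar q_e(\theta_e+\sigma_e).$$

Fix $e$ and drop it from the notation. Put

$$c=x+w-2xw,\qquad d=c-w(1-w)=x(1-x)+(x-w)^2 .$$

We claim that

$$w+x\theta\le c+\tfrac75d\qquad\text{and}\qquad \bar B\le c+\tfrac75d. \tag{11}$$

The first inequality holds because $w+x\theta=c+x(1-x)$. For the second there are two cases.

1. Case $\theta\le0$. Then $\bar B=w+x\theta$, and we are done.

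2. Case $\theta>0$. Then

   $$\bar B=w+\frac{2x\theta}{1+\theta}=c+x(1-x)+x\,\frac{\theta(1-\theta)}{1+\theta}.$$

   We have

   $$(22+25\theta)(1+\theta)-180\,\theta(1-\theta)=205\theta^2-133\theta+22>0,$$

   because $133^2=17689<18040=4\cdot205\cdot22$. Hence

   $$\frac{\theta(1-\theta)}{1+\theta}\le\frac{22+25\theta}{180}=\frac{72-50w-25x}{180}.$$

   Using $d=x-2xw+w^2$, we obtain

   $$\begin{aligned}180\big(c+\tfrac75d-\bar B\big)&\ge252(x-2xw+w^2)-180x(1-x)-x(72-50w-25x)\\&=205x^2-454xw+252w^2 .\end{aligned}$$

   This is nonnegative, because $227^2=51529<51660=205\cdot252$.

Summing (11) over all pairs gives

$$\mathbf E[cost(R)]\le\frac{12}5cost(\mathbf x)-\frac75var(\mathbf w). \tag{12}$$

For an optimal $\mathbf x$, the cheaper of the two outputs has expected cost at most

$$\frac{10}{17}\Big(\frac{12}5LP-\frac75var(\mathbf w)\Big)+\frac7{17}\cdot2\,var(\mathbf w)=\frac{24}{17}LP. \qquad\square$$

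## 3 Proof of Theorem 3

Let $K$ be the type of weak orders, let $\mathbf x,\mathbf w\in P_K$, and take $\sigma_e,\bar q_e,\bar B_e$ from Section 2. We now need $X$ to be complete.

For each unordered pair we choose probabilities with $q_{uv}+q_{vu}\ge1$. Independently of the other pairs, we put $uv$ alone into $X$ with probability $1-q_{vu}$, put $vu$ alone with probability $1-q_{uv}$, and otherwise put both. The output is then a weak order by Lemma 1. The probabilities are chosen as follows.

1. Case $\bar q_{uv}+\bar q_{vu}\ge1$. For $e\in\{uv,vu\}$, take $q_e=\bar q_e$ and $s_e=\sigma_e$. Then $B_e=\bar B_e$.

2. Case $\bar q_{uv}+\bar q_{vu}<1$. Since $x_{uv}+x_{vu}\ge1$, the segment from $(\bar q_{uv},\bar q_{vu})$ to $(x_{uv},x_{vu})$ contains a point whose coordinates add up to $1$. Take it as $(q_{uv},q_{vu})$.

   Now $X$ never contains both arcs, so we may take $s_{uv}=s_{vu}=0$. For $e\in\{uv,vu\}$ we have $\bar q_e\le q_e\le x_e$, and so

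   $$B_e=w_e+q_e\theta_e+x_e-q_e .$$

   This expression is affine in $q_e$. It equals $\bar B_e$ at $q_e=\bar q_e$, and it equals $w_e+x_e\theta_e$ at $q_e=x_e$. Hence $B_e$ is at most the larger of these two values.

The assumption of Lemma 3 holds, and in both cases (11) gives $B_e\le c+\frac75d$. So (12) holds for weak orders too, and the last calculation of Section 2 completes the proof. $\square$

## 4 Proof of Theorem 4

The proofs of (10) and (12) used only that $\mathbf x,\mathbf w\in P_K$. They round any $\mathbf x\in P_K$ to a relation $R$ of type $K$ with

$$\mathbf E[cost(R)]\le(1+\kappa)\,cost(\mathbf x)-\kappa\,var(\mathbf w).$$

Here $\kappa=1$ for partial orders, and $\kappa=7/5$ for preorders and weak orders.

Let $\mathbf x^*$ be an optimal solution of the linear program. We round the point

$$\mathbf x=(1-\lambda)\mathbf x^*+\lambda\mathbf w\in P_K,\qquad \lambda=\frac{\kappa}{2(1+\kappa)} .$$

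Its cost is $(1-\lambda)LP+2\lambda\,var(\mathbf w)$. The terms in $var(\mathbf w)$ cancel, leaving

$$\mathbf E[cost(R)]\le(1+\kappa)(1-\lambda)LP=\Big(1+\frac\kappa2\Big)LP .$$

The two values of $\kappa$ give $3/2$ and $17/10$. $\square$

## 5 Proof of Theorem 5

The procedure TRANS-PIVOT does not need to know the point $\mathbf x$ of Lemma 3. We may therefore let $\mathbf x$ be an optimal partial order, and compute the sampling probabilities from $\mathbf w$ alone. Put

$$q_e=h(w_e),\qquad h(w)=\frac{w^3}{w^3+(1-w)^3}.$$

The function $h$ is increasing and satisfies $h(1-w)=1-h(w)$. Since $w_{uv}+w_{vu}\le1$, it follows that $q_{uv}+q_{vu}\le1$.

Sample an antisymmetric $X$ with these probabilities, as in Section 1, and run TRANS-PIVOT. Return the cheaper of its output and that of PICK-AN-INPUT. This takes $O(m|V|^2+|V|^3)$ operations.

We have $w^3+(1-w)^3=1-3w(1-w)\ge w(1-w)$. Hence

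$$(1-w)\,h(w)\le w^2\qquad(0\le w\le1). \tag{13}$$

Apply Lemma 3 with $s_e=0$. Let $c_e$ be the contribution of $e$ to $cost(\mathbf x)$.

1. Case $x_e=0$. Then $c_e=w_e$ and $B_e=w_e+2(1-w_e)\,h(w_e)$.
2. Case $x_e=1$. Then $c_e=1-w_e$ and $B_e=(1-w_e)+2w_e\,h(1-w_e)$.

In both cases (13) gives $B_e\le c_e+2c_e^2$. Also $2w_e(1-w_e)=2c_e-2c_e^2$. Thus

$$\sum_eB_e+2\,var(\mathbf w)\le3\,cost(\mathbf x).$$

The cheaper output therefore has expected cost at most $\frac32cost(\mathbf x)$. $\square$

## 6 Proof of Theorem 6

Alimonti and Kann [AK] showed that, for some $\delta>0$, minimum vertex cover in graphs of maximum degree three is NP-hard to approximate within $1+\delta$. Let $\Gamma$ be such a graph, simple and without isolated vertices. Let it have $N$ vertices, $M$ edges and minimum cover size $k$. Then $M\le3k$ and $N\le6k$. Orient its edges arbitrarily.

We build a tripartite graph $H$ with parts $A,B,C$.

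- For each vertex $v$ of $\Gamma$, add vertices $a_v\in A$ and $b_v\in B$ and the edge $a_vb_v$.
- For each oriented edge $uv$ of $\Gamma$, add a vertex $c_{uv}\in C$ adjacent to $a_u,b_u,a_v,b_v$, and add the edge $b_ua_v$. Call these five edges *private* to $uv$.

The graph $H$ has $N+5M$ edges. Every triangle contains one vertex $c_{uv}$, and the triangles containing it are exactly

$$a_ub_uc_{uv},\qquad b_ua_vc_{uv},\qquad a_vb_vc_{uv}.$$

Call a set of edges of $H$ a *transversal* if it contains an edge of every triangle.

A vertex cover $S$ gives a transversal of size $|S|+M$. Take $a_vb_v$ for every $v\in S$. For each oriented edge $uv$, also take $a_vc_{uv}$ if $u\in S$, and $b_uc_{uv}$ otherwise.

Conversely, let $F$ be a transversal. Because of the middle triangle, $F$ contains an edge private to each $uv$. If it contains neither $a_ub_u$ nor $a_vb_v$, then it contains at least two such edges, because the outer triangles are edge-disjoint. Take all $v$ with $a_vb_v\in F$, and add one end of each edge that is still uncovered. This is a vertex cover of size at most $|F|-M$.

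Next we define the three inputs. Regard each edge of $H$ as an ordered pair, directed according to the order $A,B,C$. Let $Q$ consist of the edges in $A\times B$, the edges in $B\times C$, and the *non-edges* in $A\times C$. Put

$$R_1=Q\setminus(A\times B),\qquad R_2=Q\setminus(B\times C),\qquad R_3=Q\cup(A\times C).$$

All three are partial orders. On each edge of $H$, exactly two of them agree with $Q$. On every other ordered pair, all three do.

For a relation $R$, let $F(R)$ be the set of edges of $H$ on which $R$ differs from $Q$. Then

$$3\,cost(R)\ge N+5M+|F(R)|,$$

with equality if $R$ agrees with $Q$ on all other pairs.

The patterns that hold in $Q$ correspond exactly to the triangles of $H$. Hence $F(R)$ is a transversal for every preorder $R$. Conversely, let $F$ be a transversal, and consider $Q\,\triangle\,F$. Any directed path $a,b,c$ in it uses two edges of $H$ outside $F$. So $ac$ is either a non-edge or a member of $F$, and in both cases $ac\in Q\,\triangle\,F$. Thus $Q\,\triangle\,F$ is a partial order.

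It follows that, for either output type, three times the optimal cost is $N+6M+k\le25k$. A $(1+\varepsilon)$-approximate solution $R$ therefore yields a vertex cover of size at most

$$|F(R)|-M\le(1+25\varepsilon)k .$$

Taking $\varepsilon=\delta/25$ proves the theorem. $\square$
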